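Claude

*Autonomous unpublished manuscript*

*Discrete Optimization*

# Scaling durations in resource allocation: Tight error exponents for unit-capacity resources and bounded precedence depth

**Keywords:** Scheduling; Resource allocation; Time-indexed formulations; Time discretization

## Abstract

Time-indexed scheduling models can be made smaller by lengthening the period and rounding durations up. This paper determines the worst-case cost of that step. We assume that each task holds one unit-capacity resource, that precedences are end-to-start without maximum lags, that at most $C$ tasks share a resource, and that a precedence chain has at most $D$ tasks. For fixed $C\ge7$ and $D\ge2$ and a horizon of $T$ periods, we prove that (a) the optimal makespan grows by $\Theta(T^{1-1/(D-1)})$ periods in the worst case; and (b) time windows around a given schedule need radius $\Theta(T^{1-1/D})$ to be sure of containing a feasible scaled schedule. Neither bound depends on the number of requests or resources. For job shops, both hold up to a logarithmic factor. Finally, for fixed depth and accuracy, a number of periods nearly linear in $C$ suffices.

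## 1. Introduction

Anyone who builds a time-indexed model must choose the length of a period. Short periods describe the problem faithfully, and long periods keep the model small. Bertsimas, Gupta, and Lulli (2014) manage this tradeoff in their framework for dynamic resource allocation with an iterative procedure. Each iteration replaces every duration $l$ by $\lceil l/L\rceil$, for a scaling parameter $L$, and confines every start time to a window around its value in the previous solution.

They choose the parameters empirically. On aircraft maintenance instances, starting from $L=2$ costs less than 1% on average and starting from $L=4$ costs about 10%. The windows have a radius of 6 or 10 periods. These experiments raise two questions:

(a) How much can scaling increase the optimal makespan? In particular, must a larger system be modeled with more periods to reach the same accuracy?

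(b) How wide must the windows be for the scaled problem to remain feasible?

The difficulty is that rounding errors travel. A task that becomes longer delays the next task on its resource, which delays its own successor on another resource, and so on. If the sequences on the resources are kept, the makespan can double however long the horizon is. This happens already when all durations are half a period, with two tasks per request and two per resource. Any better bound must come from resequencing.

We answer both questions for unit-capacity resources and end-to-start precedences. The setting includes Job Shop Scheduling, and Aircraft Maintenance when each activity needs one team and there are no maximum lags. Let $C$ bound the number of tasks on a resource, let $D$ bound the number of tasks in a precedence chain, and let $T$ be the horizon in scaled periods.

1. **Makespan.** For $D\ge2$ and $T\ge(8C)^{D-1}$, scaling adds at most $10C\,T^{1-1/(D-1)}$ periods to the optimum. Thus $(10C/\varepsilon)^{D-1}$ periods give relative error at most $\varepsilon\le1$, whatever the size of the system.
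2. **Time windows.** For $T\ge(8C)^D$, windows of radius $10C\,T^{1-1/D}$ around any schedule contain a scaled schedule.
3. **Tightness.** For fixed $C\ge7$ and $D\ge2$, both bounds are attained up to a constant factor. Job shops attain them up to a logarithmic factor.
4. **Load.** For fixed $D$ and $\varepsilon$, the number of periods needed is $\Omega(C)$ and $O(C\log^{\lfloor D/2\rfloor}C)$.

### 1.1. Literature review

We know of no earlier bound for this setting that is independent of the size of the system, allows arbitrarily short tasks, and gives a relative error tending to zero. The closest work is as follows.

- **Rounding in shop scheduling.** Shmoys, Stein, and Wein (1994) round durations to a grid and lose at most one period per task, hence at most $N$ periods for $N$ tasks. Our results identify when this classical bound stops being tight (Remark 3). The approximation scheme of Jansen, Solis-Oba, and Sviridenko (2003) fixes the number of machines. Leighton, Maggs, and Rao (1994) and Feige and Scheideler (2002) give size-independent makespan bounds for acyclic job shops. These lose a constant or polylogarithmic factor, so they do not control a small relative error.
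- **Time discretization.** Boland, Hewitt, Marshall, and Savelsbergh (2019) study its price in service network design. Bortoletto and Lindner (2023) study scaling and rounding in periodic timetabling. Boland, Clement, and Waterer (2013) and Riedler, Jatschka, Maschler, and Raidl (2017) use time buckets to avoid a fine grid.
- **Techniques.** We borrow time stretching from Afrati et al. (1999), and the placement of small tasks in gaps between large ones from approximation schemes such as that of Sevastianov and Woeginger (1998). Depth two uses a local form of the rule of Jackson (1956). Appendix A.4 shifts tasks in the spirit of linear grouping (Fernandez de la Vega & Lueker, 1981). Confining tasks by auxiliary tasks is standard in hardness proofs, for example in Williamson et al. (1997).

The new ingredients are a recursion that removes two levels of precedence at a cost of order $\varepsilon^{-2}$, and a construction showing that this cost is necessary at every level.

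### 1.2. Structure of the paper

Section 2 defines the model and the two worst-case quantities. Section 3 states the results and Section 4 concludes. The proofs are in Appendix A.

### 1.3. Notation and preliminaries

Time is measured in scaled periods, so scaling replaces a duration $l$ by $\lceil l\rceil$. For an interval $I=[a,b)$ we write $|I|=b-a$ and $I\pm w=[a-w,b+w)$.

## 2. The modeling framework

### 2.1. Data

An instance consists of:

- a finite set $V$ of tasks, with a strict partial order $\prec$;
- for each task, one resource of capacity one;
- for each task $v$, a real duration $l_v>0$.

The *requests* are the connected components of the order. The *depth* is the largest number of tasks in a chain, and the *load* is the largest number of tasks on one resource. The instance is a *job shop* if every request is a chain that uses no resource twice.

A *schedule* is a vector $t\ge0$ of start times such that $t_v+l_v\le t_{v'}$ whenever $v\prec v'$, and the intervals $[t_v,t_v+l_v)$ on each resource are disjoint. Its makespan is $\max_v(t_v+l_v)$. We write $\mathrm{OPT}$ for the least makespan.

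### 2.2. Scaling and time windows

A *scaled schedule* is an integer vector $t'$ that is a schedule for the durations $\lceil l_v\rceil$. These are the feasible solutions of the scaled time-indexed model. Let $\mathrm{OPT}^{\uparrow}$ be their least makespan.

**Definition 2.1.** Over all instances of load at most $C$ and depth at most $D$, let

$$\Delta_{C,D}(T)=\sup\{\mathrm{OPT}^{\uparrow}-\mathrm{OPT}:\ \mathrm{OPT}\le T\},$$

$$W_{C,D}(T)=\sup_t\ \min_{t'}\ \max_v|t'_v-t_v|,$$

where $t$ ranges over schedules of makespan at most $T$, and $t'$ over scaled schedules of the same instance.

Every iterate of the procedure of Bertsimas et al. (2014) gives a schedule for the true durations. If its makespan is at most $T$ of the new periods, then radius $W_{C,D}(T)+1$ keeps the next iteration feasible. The extra period allows for rounding the centers of the windows.

### 2.3. Generality of the framework

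**Remark 1.** The upper bounds extend to alternative resources, by keeping the choices of the given schedule. They also extend to a constant capacity $b$ with unit demands, since intervals that overlap at most $b$ at a time can be split into $b$ families of disjoint intervals.

We do not treat time-varying capacities, transition times, blocking, or tasks that hold several resources at once. In particular, the air traffic application is not covered. Maximum lags must be excluded, as the next example shows.

**Example 2.1.** Let $M$ be a positive integer. One request uses resources $r,r',r$ for $M,2M,M$ periods, with no waiting allowed. Two further tasks need $r$ for $M-\frac12$ and $M+\frac12$ periods. Both fit in the gap before scaling, but only one fits afterwards. The optimum rises from $4M$ to $5M$.

## 3. Insights from the precedence structure

### 3.1. Accuracy of the scaled model

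For $0<\varepsilon\le1$, define

$$w_D=C\,(8C/\varepsilon)^{D-1}.$$

**Theorem 1.** *Consider an instance of load at most $C$ and depth at most $D$. For every schedule $t$ there is a scaled schedule $t'$ such that, for every task $v$,*

$$t'_v\ge\lfloor t_v\rfloor,\qquad t'_v+\lceil l_v\rceil\le(1+\varepsilon)(t_v+l_v)+2w_D.$$

**Proof.** See Appendix A.2.

**Remark 2.** The guarantee holds for all tasks at once. It therefore applies simultaneously to the makespan, to the average completion time of the requests, and to the average for each owner of requests.

For the makespan alone, one power of $1/\varepsilon$ can be saved.

**Theorem 2.** *Let $D\ge2$. Every instance of load at most $C$ and depth at most $D$ satisfies $\mathrm{OPT}^{\uparrow}\le(1+\varepsilon)\mathrm{OPT}+2w_{D-1}$. Moreover,*

$$\Delta_{C,D}(T)\le10C\,T^{1-1/(D-1)}\quad\text{for }T\ge(8C)^{D-1},$$

$$W_{C,D}(T)\le10C\,T^{1-1/D}\quad\text{for }T\ge(8C)^{D}.$$

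**Proof.** See Appendix A.2.

### 3.2. Strength of the bounds

To make errors accumulate, we place many copies of a bad instance in series. A scheduler could defeat this by reordering tasks, so we link the copies through tasks that are too long to be worth reordering. Each repetition of this step uses only one more level of depth.

**Theorem 3.** *Let $n\ge2$ be an integer and let $\lambda=2$.*

*(a) For $D\ge3$ there is an instance of load at most 7 and depth at most $D$, with at most $(39n)^{D-2}$ tasks, such that*

$$n^{D-1}\le\mathrm{OPT}\le2\lambda D\,n^{D-1},\qquad \mathrm{OPT}^{\uparrow}\ge\mathrm{OPT}+n^{D-2}.$$

*(b) For $D\ge2$ there is an instance of load at most 7 and depth at most $D$, with a schedule $t$ of makespan at most $3\lambda D\,n^D$, such that every scaled schedule has $\max_v|t'_v-t_v|\ge(n^{D-1}-1)/2$.*

*Both statements hold for job shops with $\lambda=42D\log_2n$.*

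**Proof.** See Appendix A.3.

**Corollary 1.** *For fixed $C\ge7$ and $D\ge2$, as $T\to\infty$,*

$$\Delta_{C,D}(T)=\Theta\big(T^{1-1/(D-1)}\big),\qquad W_{C,D}(T)=\Theta\big(T^{1-1/D}\big).$$

*For job shops, the lower bounds hold with $T/\log T$ in place of $T$.*

**Proof.** Combine Theorem 2 with Theorem 3, taking the largest $n$ whose makespan bound is at most $T$. For $\Delta_{C,2}$, a single task of duration $3/2$ gives the lower bound. ∎

In terms of accuracy, $\mathrm{OPT}\ge(10C/\varepsilon)^{D-1}$ guarantees a relative loss of at most $\varepsilon$. Conversely, for $D\ge3$ and $\varepsilon\le1/(8D)$, Theorem 3(a) gives an instance with $\mathrm{OPT}\ge\lfloor1/(4D\varepsilon)\rfloor^{D-1}$ and relative loss at least $\varepsilon$.

**Remark 3.** Fix $C\ge7$ and $D\ge3$. The task count in Theorem 3(a), together with the classical bound $N$, shows that the worst loss over instances with at most $N$ tasks and $\mathrm{OPT}\le T$ is $\Theta(\min\{N,T^{1-1/(D-1)}\})$.

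**Remark 4.** Wide windows may be needed even when the grid becomes finer. If 3 divides $n$, all start times and durations in Theorem 3 are multiples of $3/2$. The schedule $t$ is then a feasible iterate for $L=3$, and the scaled problem is the one for $L=2$.

### 3.3. Effect of the load

The bound $w_D$ grows like $C^D$. At the price of a larger power of $1/\varepsilon$, this dependence becomes nearly linear.

**Theorem 4.** *Theorem 1 remains true with $w_D$ replaced by $C\kappa^{\lfloor D/2\rfloor}$, where $\kappa=112(D/\varepsilon)^3\ln(4CD/\varepsilon)$.*

**Proof.** See Appendix A.4.

For fixed depth and accuracy, $O(C\log^{\lfloor D/2\rfloor}C)$ periods therefore suffice. Order $C$ periods are necessary, since scaling doubles the makespan of $C$ tasks of duration $1/2$ on one resource.

## 4. Conclusions

For unit-capacity resources, end-to-start precedences and bounded load, the resolution that a time-indexed model needs is governed by the depth of its requests. We obtained the exact exponents for the makespan loss and for the window radius, and neither depends on the size of the system.

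These are worst-case results for long horizons, and the constants are too large to be informative on small benchmarks. Three questions remain open: whether the logarithmic factor for job shops is needed, what the exact exponent is for average completion time, and what happens when $D$ grows with $T$.

## Appendix A. Proofs

### A.1. Absorbing one period per task

A *plan* is a family of nonempty real intervals $I_v=[a_v,b_v)$ that are disjoint on each resource and satisfy $b_v\le a_{v'}$ for $v\prec v'$. Negative times are allowed. A task is *first* if it is minimal in the order, *last* if it is maximal but not minimal, and *inner* otherwise.

**Lemma 1.** *Let the load be at most $C$ and the depth at most $D$. If a plan $I$ satisfies $|I_v|\ge l_v+\min\{\varepsilon l_v,w_D\}$ for all $v$, then there is a plan $J$ with $|J_v|=l_v+1$ and $J_v\subseteq I_v\pm w_D$.*

**Proof.** By shrinking the intervals we may assume equality in the hypothesis, so that $|I_v|\le2l_v$. We use induction on $D$.

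*Depth one.* If $v$ is the $k$th task on its resource, start $J_v$ at $a_v+k-1$. These intervals are disjoint, and $J_v\subseteq I_v\pm C$. This case uses only $|I_v|\ge l_v$.

*Depth two.* Call $v$ long if $\varepsilon l_v\ge3C$. Then $|I_v|\ge l_v+3C$, so we can choose $J_v\subseteq[a_v+C,b_v-C)$.

On each resource, take the union of the intervals $I_v\pm C$ over the remaining tasks. It avoids the intervals just chosen. A component $[\alpha,\beta)$ of this union has length at most $C(6C/\varepsilon+2C)\le w_2$. The intervals $I_v$ of its tasks are disjoint subsets of $[\alpha+C,\beta-C)$.

Give these tasks length $l_v+1$. Pack the first tasks in their original order, starting at $\alpha$. Pack the last tasks in their original order, ending at $\beta$. The lengths have grown by at most $C$ in total, so the two groups do not overlap, each first task ends by $b_v$, and each last task starts no earlier than $a_v$. Long tasks also have these two timing properties, so all precedences hold.

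*Depth $D\ge3$.* Put $w=w_{D-2}$ and $g=w_{D-1}=8Cw/\varepsilon$. Call a task *short* if it is first or last and $\varepsilon l_v<5w$. Call any task *long* if $\varepsilon l_v\ge3g$. On each resource,

$$\sum_{v\text{ short}}(l_v+1)\le C(5w/\varepsilon+1)\le g-2w.\tag{1}$$

All precedences will hold if we ensure that

$$\begin{aligned}&J_v\text{ ends by }b_v-w&&\text{for first tasks},\\&J_v\text{ starts no earlier than }a_v+w&&\text{for last tasks},\\&J_v\subseteq I_v\pm w&&\text{for inner tasks}.\end{aligned}\tag{2}$$

*Step 1: tasks that are not short.* Define $I'_v$ by cutting $g$ from both ends of $I_v$ if $v$ is long. Cut $2w$ from both ends if $v$ is first or last and neither short nor long. Otherwise put $I'_v=I_v$. Every interval that was cut still has length at least $l_v+w$.

Delete the short tasks, and keep only the precedences between inner tasks. The depth is now at most $D-2$, and $I'$ satisfies the hypothesis for that depth. Induction gives intervals $J_v\subseteq I'_v\pm w$ for all tasks that are not short. These satisfy (2).

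*Step 2: short tasks.* On a given resource, a *gap* is a maximal interval that meets no $I'_v$, including those of short tasks. A gap is *wide* if its length is at least $g$. The two unbounded gaps are wide, and every long task has a wide gap on each side.

Assign each short first task to the nearest wide gap on its left, and each short last task to the nearest wide gap on its right. In a gap with endpoints $\alpha<\beta$, pack the assigned first tasks to end at $\beta-w$, and the assigned last tasks to start at $\alpha+w$.

By (1), these tasks fit without overlap between $\alpha+w$ and $\beta-w$. They avoid the intervals of Step 1, since those lie in $I'_v\pm w$. They also satisfy (2).

It remains to bound how far a short first task $v$ has moved. Between its gap and $I_v$ lie at most $C-1$ intervals and at most $C-1$ gaps. None of these gaps is wide, so none of these intervals belongs to a long task, and each has length less than $6g/\varepsilon$. Hence $J_v$ starts no earlier than

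$$a_v-(C-1)(6g/\varepsilon+g)-g\ \ge\ a_v-w_D.$$

Last tasks are symmetric. ∎

### A.2. Proofs of Theorems 1 and 2

Suppose that a plan has $|J_v|=l_v+1$ and uses only nonnegative times. Rounding its start times down gives a scaled schedule, because $y\ge x+\lceil l_v\rceil$ implies $\lfloor y\rfloor\ge\lfloor x\rfloor+\lceil l_v\rceil$.

**Proof of Theorem 1.** Apply Lemma 1 to the stretched plan

$$I_v=\big[(1+\varepsilon)t_v,\ (1+\varepsilon)(t_v+l_v)\big).\tag{3}$$

Shift the resulting plan right by $w_D$ and round its start times down. ∎

**Proof of Theorem 2.** Start from an optimal schedule. If $D=2$, apply the depth-two packing of Lemma 1 to all tasks of each resource, with $I_v=[t_v,t_v+l_v)$ and $[\alpha,\beta)=[-C,\mathrm{OPT}+C)$. Shifting and rounding gives $\mathrm{OPT}^{\uparrow}\le\mathrm{OPT}+2C$.

If $D\ge3$, carry out Step 1 for the plan (3). All tasks that are not short then lie in $[-w,(1+\varepsilon)\mathrm{OPT}+w)$. On each resource, pack the short first tasks immediately before this interval and the short last tasks immediately after it. Conditions (2) hold. By (1), the whole plan lies in $[-g,(1+\varepsilon)\mathrm{OPT}+g)$, where $g=w_{D-1}$. Shifting and rounding proves the first assertion.

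Consequently $\Delta_{C,D}(T)\le\varepsilon T+2w_{D-1}$, and we take $\varepsilon=8C\,T^{-1/(D-1)}$. Theorem 1 gives $W_{C,D}(T)\le\varepsilon T+2w_D$, and here we take $\varepsilon=8C\,T^{-1/D}$. ∎

### A.3. Proof of Theorem 3

#### A.3.1. Reference schedules and blocks

Each instance below comes with a *reference schedule* $t$, in which every task starts exactly when each of its immediate predecessors ends. For a scaled schedule $t'$, the displacements of the start and the end of $v$ are

$$u_v=t'_v-t_v,\qquad \bar u_v=u_v+\lceil l_v\rceil-l_v.$$

The *spread* of $t'$ is $\max_v\bar u_v-\min_vu_v$.

A pair $(v,v')$ is a *link* if $t_v+l_v=t_{v'}$, and either $v\prec v'$ or the two tasks share a resource. For a link,

$$\begin{aligned}&\bar u_v\le u_{v'}\le\bar u_{v'}&&\text{if }t'\text{ processes }v\text{ before }v',\\&u_v-u_{v'}\ge l_v+l_{v'}&&\text{otherwise}.\end{aligned}\tag{4}$$

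Suppose that the reference schedule starts at 0 and ends at $H$. A task that starts at 0 is an *entry*, and a task that ends at $H$ is an *exit*. The instance is an *$(H,E,F)$-block* if:

- every scaled schedule has makespan at least $H+E$;
- every task other than an entry starts at time $F$ or later; and
- every task other than an exit ends by time $H-F$.

A request is *spanning* if all its minimal tasks are entries and all its maximal tasks are exits. Given a scaled schedule of makespan $H+e$, call $v$ *pinned* if $u_v\ge0$ and $\bar u_v\le e$.

By (4), all tasks of a request are pinned as soon as its minimal tasks have $u_v\ge0$ and its maximal tasks have $\bar u_v\le e$. In particular, all tasks of a spanning request are pinned.

To give $v$ a *head* is to add a predecessor that occupies $[0,t_v)$ on a new resource. To give it a *tail* is to add a successor that occupies $[t_v+l_v,H)$ on a new resource.

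#### A.3.2. Blocks in series

Take $k$ copies of an $(H,E,F)$-block with $N$ tasks, on disjoint resources. Place them one after another, separated by intervals of length $R$. In each such interval we put a *relay*, made of new requests of depth two whose tasks have duration at least $F$.

The relay joins every exit of the earlier copy to every entry of the later copy by a path of links, each of which involves a relay task. Let the earlier copy end at time $\tau$.

- **General precedences.** Take $R=2F$. On the resource of each exit, add a task occupying $[\tau,\tau+F)$. On the resource of each entry, add a task occupying $[\tau+F,\tau+2F)$. Each task of the former kind precedes each task of the latter kind.

- **Job shops.** Group the resources of the exits in pairs. For a pair $r_1,r_2$, create a resource $r$ and two requests. One uses $r_1$ during $[\tau,\tau+F)$ and then $r$ during $[\tau+F,\tau+2F)$. The other uses $r_2$ during $[\tau,\tau+2F)$ and then $r$ during $[\tau+2F,\tau+3F)$. For an unpaired resource, create only $r$ and the second request.

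  Repeat this stage with the new resources from time $\tau+3F$, and so on. After $q=\lceil\log_2(2N)\rceil$ stages, one resource remains. Build the mirror image backwards from the entries of the later copy, and identify the two remaining resources. Here $R=6qF$.

In the job shop relay, each half has at most $2(2N+q)\le6N$ tasks. So either relay has at most $12N$ tasks, and its new resources carry at most four tasks each. A resource of a copy gains at most one task just before an entry and one just after an exit.

**Lemma 2.** *If $kE\ge F$, every scaled schedule of this series has spread at least $F$.*

**Proof.** Suppose that the spread is less than $F$. For copy $i$, let $\alpha_i$ be the least $u_v$ over its entries, and $\beta_i$ the largest $\bar u_v$ over its exits. By (4), no link involving a relay task is reversed. Following the relay paths gives $\beta_i\le\alpha_{i+1}$.

Let copy $i$ occupy $[\sigma,\sigma+H]$ in the reference schedule. In $t'$, a task of this copy that is not an entry starts no earlier than $\sigma+F+u_v>\sigma+\alpha_i$. A task that is not an exit ends by $\sigma+H-F+\bar u_v<\sigma+H+\beta_i$.

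The whole copy is therefore processed within $[\sigma+\alpha_i,\sigma+H+\beta_i]$. Since it is a block, $\beta_i-\alpha_i\ge E$. Summing gives $\beta_k-\alpha_1\ge kE\ge F$, a contradiction. ∎

#### A.3.3. The recursion

For each $d\ge3$ we construct an $(H_d,n^{d-2},n^{d-1})$-block $B_d$ of depth at most $d$ with two further properties:

(i) Every request of depth $d$ is spanning, and each of its minimal and maximal tasks is alone on its resource.

(ii) A resource with an entry or an exit carries at most five tasks. Any other resource carries at most seven.

*The block $B_3$.* Put $\tau_i=n^2+(i-1)(3n+\frac32)$ and $H_3=\tau_{2n+1}+n^2=8n^2+3n$. For $i=1,\dots,2n$, resource $i$ processes five tasks consecutively from time 0:

| Task | $x_i$ | $f_i$ | $p_i$ | $s_i$ | $y_i$ |
|---|---|---|---|---|---|
| Duration | $\tau_i$ | $n$ | $3/2$ | $2n$ | $H_3-\tau_{i+1}$ |

Impose $s_i\prec f_{i+1}$ for $i<2n$. Give $x_i$ a tail, $y_i$ a head, and $p_i$ both. Properties (i) and (ii) hold, as do the two timing conditions for a block with $F=n^2$.

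Suppose that a scaled schedule has makespan $H_3+e$ with $e<n$. The tasks $x_i,p_i,y_i$ are pinned, so they are processed in this order. Before $p_i$, at most $n+e<2n$ time is left unused by $x_i$. Hence $s_i$ follows $p_i$. After $p_i$, at most $e<n$ time is left unused by $s_i$ and $y_i$. Hence $f_i$ precedes $p_i$.

Now (4), applied along $p_i,s_i,f_{i+1},p_{i+1}$, gives $u_{p_{i+1}}\ge\bar u_{p_i}=u_{p_i}+\frac12$. Thus $\bar u_{p_{2n}}\ge n>e$, although $p_{2n}$ is pinned. This contradiction shows that $B_3$ is a block with $E=n$.

*The series $S_d$.* Let $S_d$ be a series of $n$ copies of $B_d$. It has depth at most $d$ and, by (ii), load at most seven. By Lemma 2, each of its scaled schedules has spread at least $n^{d-1}$.

*The block $B_{d+1}$.* Shift the reference schedule of $S_d$ right by $n^d$. Let $H_{d+1}$ be its new end time plus $n^d$. Then make two additions.

1. In every request of depth at most $d-1$, give each minimal task a head and each maximal task a tail. This includes all relay requests.
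2. Let $v$ be a minimal task of a request of depth $d$ in $S_d$. By (i), its resource carries only $v$ and possibly a relay task just before $v$. Add a *filler* task on this resource, from time 0 to the start of the earliest of them, and give the filler a tail. For each maximal task of such a request, symmetrically add a filler ending at $H_{d+1}$ and give it a head.

The second addition leaves the requests of depth $d$ unchanged. The requests of depth $d+1$ all arise from the first addition, so (i) holds. A resource with an entry or an exit now carries at most three tasks, so (ii) holds. The two timing conditions hold with $F=n^d$.

Suppose that a scaled schedule has makespan $H_{d+1}+e$ with $e<n^{d-1}$. The fillers and all tasks of the requests in addition 1 are pinned, since their requests are spanning.

Let $v$ be a minimal task treated in addition 2. In $B_d$ it was an entry with a successor, and that successor started at time $n^{d-1}$ or later. Hence $l_v\ge n^{d-1}>e$.

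In the reference schedule, pinned tasks fill $[0,t_v)$ on the resource of $v$. In $t'$ they lie in $[0,t_v+e)$ and leave at most $e$ of this interval free. If $t'_v<t_v$, then $v$ would occupy more than $e$ of it. Hence $u_v\ge0$. Symmetrically, the maximal tasks treated in addition 2 have $\bar u_v\le e$.

All tasks of $S_d$ are therefore pinned. Their spread is at most $e<n^{d-1}$, contradicting Lemma 2. Thus $B_{d+1}$ is a block with $E=n^{d-1}$.

#### A.3.4. Sizes

Let $N_d$ be the number of tasks of $B_d$. We have $N_3=18n$. The series $S_d$ has at most $13nN_d$ tasks, and the additions create at most two tasks for each of them. Hence $N_d\le(39n)^{d-2}$.

For $d\le D$ this gives $\lceil\log_2(2N_d)\rceil\le7D\log_2n$. Every relay thus has $R\le\lambda F$, with $\lambda$ as in the theorem. It follows that

$$H_3\le10n^2,\qquad H_{d+1}\le nH_d+(\lambda+2)n^d,$$

and so $H_D\le2\lambda Dn^{D-1}$. Since $B_D$ has a spanning request, its optimum is $H_D\ge n^{D-1}$. This proves part (a).

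For $D\ge3$, the reference makespan of $S_D$ is at most $nH_D+\lambda n^D\le3\lambda Dn^D$. For $D=2$, a single task of duration $3/2$ is a $(\frac32,\frac12,n)$-block. Let $S_2$ be a series of $2n$ copies of it. Its reference makespan is at most $6\lambda n^2$, and Lemma 2 gives spread at least $n$.

The spread is at most $2\max_v|u_v|+1$, which proves part (b). With the second kind of relay, every request is a chain on distinct resources, so all these instances are job shops. ∎

### A.4. Proof of Theorem 4

Put $\eta=\varepsilon/(2D)\le\frac12$, so that $\kappa=14\eta^{-3}\ln(2C/\eta)$.

**Lemma 3.** *Let the load be at most $C$. For every plan $I$ and every $w>0$, there is a plan $I'$ such that $|I'_v|\ge(1-\eta)^2|I_v|$ and $I'_v\subseteq I_v\pm(\kappa-1)w$. Moreover, $I'_v$ ends at least $2w$ before $I'_{v'}$ starts whenever $v\prec v'$ and the two tasks are not both inner.*

**Proof.** Set

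$$q=\lceil\eta^{-1}\ln(2C/\eta)\rceil,\qquad G=3w+3qw/\eta,\qquad P=2G/\eta.$$

Since $q\le2\eta^{-1}\ln(2C/\eta)$, we have $P\le(\kappa-1)w$. Divide time into cells $[kP,(k+1)P)$. The increasing map

$$\varphi(x)=(1-\eta)x+\eta P\lfloor x/P\rfloor+G$$

contracts each cell into itself and leaves length $G$ unused at both ends.

Call $v$ *local* if $a_v$ and $b_v$ lie in the same cell. Give each local task the interval $[\varphi(a_v),\varphi(b_v))$, and every other task $[\varphi(a_v)+G,\varphi(b_v)-G)$. Since $\varphi$ jumps by $2G$ at cell boundaries, each new length is at least $(1-\eta)|I_v|$.

It suffices to make every first task end by $\varphi(b_v)-2w$, and every last task start no earlier than $\varphi(a_v)+2w$, without moving inner tasks. Tasks that are not local already comply.

Fix a resource and a cell containing a local task of that resource. The cell contains a free interval of length $G$ before all these local tasks. If a task $v$ of the resource is not local and has $b_v$ in the cell, take $[\varphi(b_v)-G,\varphi(b_v))$. Otherwise take the initial part of the cell. Symmetrically, the cell contains a free interval of length $G$ after the local tasks.

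Treat the local first tasks according to their current lengths.

- *Length at least $2w/\eta$.* Cut $2w$ from the right end.
- *Length below $w/C$.* Send the task to the earlier free interval. These tasks have total length at most $w$.
- *Other lengths.* Divide the tasks into at most $q$ classes, each with lengths in a range $[x,x/(1-\eta))$, where $x<2w/\eta$. Within a class, shorten all intervals from the right to length $x$ and number them from left to right. Let $j=\lceil2w/x\rceil$. For $i>j$, give task $i$ the interval of task $i-j$, which ends at least $jx\ge2w$ earlier. Send the tasks with $i\le j$ to the earlier free interval. Their total length is at most $2w+x\le3w/\eta$.

The tasks sent to the free interval have total length at most $w+3qw/\eta=G-2w$. Packed from its left end, they finish at least $2w$ before their former start times. Treat the last tasks symmetrically, using the later free interval.

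Each task has kept at least a fraction $1-\eta$ of its length in this second stage. Local tasks stay in their cells, and $|\varphi(x)-x|\le P$. Hence $I'_v\subseteq I_v\pm P$ for every $v$. ∎

**Proof of Theorem 4.** We prove the following claim by induction on $d$. If the depth is at most $d$ and $|I_v|\ge(1-\eta)^{-2\lfloor d/2\rfloor}l_v$, then there is a plan $J$ with $|J_v|=l_v+1$ and $J_v\subseteq I_v\pm C\kappa^{\lfloor d/2\rfloor}$.

The case $d=1$ was proved in Lemma 1. For $d\ge2$, apply Lemma 3 with $w=C\kappa^{\lfloor d/2\rfloor-1}$, and keep only the precedences between inner tasks. The depth becomes at most $\max\{d-2,1\}$, so induction gives $J_v\subseteq I'_v\pm w\subseteq I_v\pm\kappa w$. The discarded precedences had clearance $2w$ in $I'$, so they hold in $J$. This proves the claim.

Finally, $(1-\eta)^{-D}\le(1-\varepsilon/2)^{-1}\le1+\varepsilon$, so the claim applies to the plan (3). Shift and round as in the proof of Theorem 1. ∎
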